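\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Atom}{\mathbb{A}}
\newcommand{\Trm}{\mathtt{Trm}}
\newcommand{\Ctx}{\mathtt{Ctx}}
\newcommand{\Fset}{\mathtt{Fset}}
\newcommand{\Bool}{\mathtt{Bool}}
\newcommand{\supp}{\operatorname{\mathtt{supp}}}
\newcommand{\capt}{\operatorname{\mathtt{cap}}}
\newcommand{\atm}{\mathbf{a}\,}
\newcommand{\oprn}{\mathbf{o}\,}
\newcommand{\op}{\mathit{op}}
\newcommand{\hole}{\square}
\newcommand{\Ack}{\textnormal{\textsc{Ackermann}}}

\title{Deciding Independence of Fresh Names for\\
  First-Order Recursion without Term Substitution}
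\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A function on locally nameless syntax that picks fresh names comes
  with an obligation to show that its result does not depend on them.
  We prove that this obligation is decidable, and so is equality of two
  such functions, for a class of first-order recursive definitions over
  any finite binding signature. The definitions visit each subterm
  once. They may compute supports, branch on freshness, generate,
  abstract and rename names, and copy and compose one-hole contexts
  that capture names. They may not substitute terms for names. Both
  problems are Ackermann-complete when inputs range over all terms, and
  both are undecidable when inputs are required to be closed.
\end{abstract}

\noindent\textbf{Keywords:} binding, locally nameless, fresh names,
equivalence, decidability

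%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper concerns a proof obligation known to anyone who has
programmed with named variables inside a theorem prover. A function
goes under a binder by opening it at a fresh name, or invents a name
for a binder that it is about to output. One then has to show that
other choices would have given the same result. In his account of the
well-scoped locally nameless representation, \citet[section~4]{Pitts26}
identifies this as a drawback of explicit names. For inductively
defined relations it is dealt with by cofinite quantification
\citep{Aydemir08}, but for functions it is left to the user.

All that the user knows about a generated name is that it lies outside
a given finite set. So we let an adversary make every choice, subject
only to that condition, and call a definition \emph{independent} if the
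adversary cannot affect its result. If one of the sets is too small, a
name may be captured or may escape its scope. A coincidence of names
may also change the outcome of a freshness test, and then independence
turns on whether two different computations produce the same term.
Deciding independence therefore involves deciding equivalence of
programs.

We decide both for the recursive definitions of
section~\ref{sec:def}. These make one recursive call on each immediate
subterm and return tuples of Booleans, finite sets of names, terms and
one-hole contexts. Results may be copied freely, and a context may
capture any number of names in the term that is plugged into it. A set
of names to avoid may be passed downwards and threaded from one call to
the next. The class contains continuation-passing translation, the
naming of intermediate results, removal of unused bindings and
$\eta$-expansion. It does not contain substitution of terms for names.
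We prove that for this class:
\begin{itemize}
\item independence and equivalence are decidable in Ackermannian time
  (Theorem~\ref{thm:main}), and so is commutation with renaming
  (Corollary~\ref{cor:ren});
\item independence and equivalence are Ackermann-hard, and both become
  undecidable if one asks about closed inputs only
  (Theorem~\ref{thm:lower}).
\end{itemize}

The decision procedure encodes terms and contexts by polynomials, in
such a way that abstraction and capture become algebraic operations.
The encoding has coordinates for every name, and capture is a sum over
all names, so there is no bound on its dimension. The main step is to
remove the names by averaging. We follow at once all the computations
that have the same shape and the same outcomes of tests, and add up the
squares of the discrepancies between their two results. This sum is
zero exactly when every discrepancy is. It can be computed from a fixed
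finite number of symmetric quantities, however many names are in use.

Section~\ref{sec:terms} recalls the representation and adds contexts to
it. Section~\ref{sec:def} introduces the recursive definitions and
reduces the main theorem to one about inductively defined relations.
Section~\ref{sec:fing} gives the encoding and section~\ref{sec:dec} the
averaging argument. Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:exa} contains examples and says what is left open.

\subsubsection*{Related work}

Nominal recursion principles \citep{Pitts06} and their renaming-based
variants \citep{Popescu23} give sufficient conditions for a definition
with names to be independent. \citet{Pottier07} checks sufficient
conditions automatically, for a much richer language than ours. Our
procedure is exact and needs no annotations. \citet{Schafer15} decide
the equations that hold between the fixed operations of de~Bruijn
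substitution, whereas here the recursive definitions are part of the
input.

The closest earlier result is that of \citet{Seidl18}, who decide
equivalence of deterministic top-down tree-to-string transducers using
an encoding of strings as numbers and Hilbert's basis theorem. Those
transducers are the special case of our definitions in which there are
no names and the output operators are unary. We take the algebraic
encoding from that work. From \citet{Benedikt17} we take the
Ackermannian bound for polynomial automata, of which
Lemma~\ref{lem:height} is a version for trees, and the idea that
multiplying by a counter kills impossible computations. Recording the
structure of a term separately from the positions of its free names is
used for hashing by \citet{Maziarz21}.

There are also algebraic methods for automata over infinite alphabets.
\citet{Barloy21} count orbits of runs of register automata, and
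\citet{Bojanczyk21} decide equivalence of weighted register automata.
\citet{Ghosh25} apply equivariant Gr\"obner bases to polynomial
automata whose registers are indexed by names. The sum that expresses
capture, in \eqref{eq:plugh} below, is not a polynomial in finitely
many such registers, and we use averaging instead. Testing a weighted
automaton for zero by summing squares is a standard device.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Terms and contexts}
\label{sec:terms}

We use the notation of \citet[section~4]{Pitts26}, but work in ordinary
mathematics. Names are drawn from a countably infinite set $\Atom$ of
\emph{atoms}. A \emph{binding signature} assigns to each operator $\op$
a list $[m_1,\dots,m_k]$, where $m_i$ is the number of names bound in
the $i$th argument. All signatures in this paper are finite. An
\emph{$n$-term} is an index less than $n$, an atom $\atm x$, or a
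compound $\oprn\op\,[t_1,\dots,t_k]$ in which $t_i$ is an
$(m_i+n)$-term. A \emph{term} is a $0$-term. Its \emph{support}
$\supp t$ is the set of atoms in it, and it is \emph{closed} if its
support is empty.

We write $x.t$ for abstraction, $t[x]$ for concretion at an atom and
$(x:=y)*t$ for renaming. For a list $\bar x=x_1,\dots,x_m$ put
$\bar x.t=x_1.(\cdots(x_m.t))$ and $t[\bar x]=t[x_1]\cdots[x_m]$. We
also write $\bar x$ for the set of members of the list. If these are
distinct, then
\begin{equation}
  \label{eq:openclose}
  (\bar x.u)[\bar x]=u,\qquad
  \supp(\bar x.u)=\supp u\setminus\bar x,\qquad
  \bar x.(t[\bar x])=t\quad\text{if }\bar x\cap\supp t=\emptyset .
\end{equation}
Concretion at an atom preserves size. So in an induction on the size of
$\oprn\op\,[t_1,\dots,t_k]$, the hypothesis applies to every term
$t_i[\bar x]$.

To describe contexts it is convenient to write terms out as words.

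\begin{definition}[\textbf{Fragments}]
  A \emph{token} is an operator, a binder $\beta$ or a leaf $\bullet$.
  A \emph{fragment} $e$ is a finite word of tokens in which each leaf
  is either \emph{labelled} with an atom or \emph{linked} to an earlier
  binder. It may have one \emph{hole}. This is a marked gap in the
  word, possibly at one end, together with a finite partial function
  $\kappa_e$ from atoms to binders before the gap. We write $\supp e$
  for the set of labels, and $\capt e$ for the domain of $\kappa_e$
  (empty if there is no hole).

  The concatenation $ee'$ is defined when at most one of $e$ and $e'$
  has a hole. If $C$ has a hole, then \emph{plugging} gives the
  fragment $C[e]$ obtained by inserting $e$ at the hole and linking
  each leaf of $e$ that has a label $a\in\capt C$ to $\kappa_C(a)$
  instead. If $e$ has a hole then this is the hole of $C[e]$, and its
  function is $\kappa_e$ on $\capt e$ and $\kappa_C$ on
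  $\capt C\setminus\capt e$.
\end{definition}

A term is written as a fragment in prefix order, with $m_i$ binders in
front of the $i$th argument of an operator. The $j$th of these stands
for index $j-1$ of that argument, and each index in the term becomes a
leaf linked to the binder to which it refers. Different terms give
different fragments, and we identify a term with its fragment.

Let $\hole$ be the empty word with a hole that captures nothing. Let
$\beta_x$ be a single binder followed by a hole whose function sends
$x$ to that binder, and put
$\beta_{\bar x}[e]=\beta_{x_1}[\cdots\beta_{x_m}[e]\cdots]$. For lists
$\bar x_i$ of length $m_i$, define
\begin{equation}
  \label{eq:op}
  \op(\bar x_1.e_1,\dots,\bar x_k.e_k)
  \;=\;\op\;\beta_{\bar x_1}[e_1]\cdots\beta_{\bar x_k}[e_k].
\end{equation}
If all the $e_i$ are terms, this is the term
$\oprn\op\,[\bar x_1.e_1,\dots,\bar x_k.e_k]$, because abstraction
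replaces the occurrences of an atom by references to the new binder.
The \emph{contexts} are generated from $\hole$ by \eqref{eq:op}, with
one $e_i$ a context and the others terms. Plugging into \eqref{eq:op}
is the same as plugging into that $e_i$. So for a context $C$, the
fragment $C[e]$ is a term if $e$ is a term, and a context if $e$ is a
context.

\begin{definition}[\textbf{Expressions}]
  \label{def:expr}
  There are four \emph{sorts}: $\Bool$, $\Fset$ (finite sets of atoms),
  $\Trm$ and $\Ctx$. \emph{Expressions} are built from variables of
  these sorts and from atom variables $x,y,\dots$ using
  \begin{itemize}
  \item the Boolean constants and connectives, and tests $x\in S$;
  \item $\emptyset$, $\{x\}$, union, intersection, difference,
    $\supp e$ and $\capt C$;
  \item $\atm x$, $\hole$, the constructors \eqref{eq:op} with at most
    one argument a context, plugging $C[e]$ of a term or a context, and
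    renaming $(x:=y)*e$ of a term;
  \item at every sort, conditionals and the action $(x\,y)\cdot e$ of a
    transposition of atoms.
  \end{itemize}
\end{definition}

A variable may be used any number of times. Equality of atoms is the
test $x\in\{y\}$ and freshness is $x\notin\supp e$. Permutations of
$\Atom$ act on a fragment through its labels and the domain of its
function $\kappa$. Evaluation of expressions commutes with this action.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Recursive definitions}
\label{sec:def}

\begin{definition}[\textbf{Recursive definitions}]
  \label{def:rec}
  A \emph{definition} $D$ has an input and an output signature, a list
  $\bar p$ of atom variables called \emph{parameters}, a list of result
  sorts beginning with $\Trm$, and a clause for atoms and for each
  input operator. Put $F(t)=\supp t\cup\bar p$. The clause for $\op$
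  computes $f(\Gamma,t)$, where $t=\oprn\op\,[t_1,\dots,t_k]$ and
  $\Gamma\supseteq F(t)$ is a finite set of atoms, as follows:
  \[
    \begin{array}{ll}
      \textbf{choose }\text{distinct atoms }\bar x_1,\dots,\bar x_k
        \text{ outside }F(t) & (\bar x_i\text{ of length }m_i)\\
      \textbf{let }\bar r_i=f(\Gamma\cup\bar x_i\cup T_i,\;t_i[\bar x_i])
        & (i=1,\dots,k)\\
      \textbf{choose }y_j\notin S_j & (j=1,\dots,l)\\
      \textbf{return }\bar E .
    \end{array}
  \]
  Here $T_i$ is the union of some (possibly none) of the variables of
  sort $\Fset$ in $\bar r_1,\dots,\bar r_{i-1}$. The expressions
  $\bar E$ have the result sorts and may use the parameters and all the
  variables $\bar x_i$, $\bar r_i$ and $y_j$. So may the set
  expressions $S_j$, except that $S_j$ does not use $y_j,\dots,y_l$.
  The clause for an atom $\atm x$ has the same form with $k=0$, and its
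  expressions may use $x$. Any of the chosen variables may be
  \emph{starred}, which means that its value must also lie outside
  $\Gamma$. This is the only use made of $\Gamma$.
\end{definition}

Fix values for the parameters. A \emph{run} of $D$ on $t$ \emph{from}
$\Gamma$ is a way of making all the choices in the computation of
$f(\Gamma,t)$. Runs always exist, since each choice excludes only
finitely many atoms. A \emph{value} of $D$ on $t$ is the first
component of the result of a run from $F(t)$.

Two definitions with the same signatures and parameters \emph{agree} if,
for all terms $t$ and all values of the parameters, every value of the
first on $t$ equals every value of the second on $t$. A definition is
\emph{independent} if it agrees with itself. It then computes the same
function for every way of implementing the choices. Two definitions
agree exactly when both are independent and they compute the same
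function.

We write \Ack{} for the class of problems decidable in time bounded by
Ackermann's function applied to a primitive recursive function of the
size of the input. Hardness refers to primitive recursive reductions
\citep{Schmitz16}.

\begin{theorem}
  \label{thm:main}
  Whether two definitions agree is decidable, and belongs to \Ack. In
  particular this holds for independence of a definition.
\end{theorem}

We obtain this from a result about inductively defined relations.

\begin{definition}[\textbf{Rule systems}]
  A \emph{rule system} consists of a list of sorts and finitely many
  rules for deriving tuples of values of those sorts. A rule has
  \begin{itemize}
  \item $k\geq0$ \emph{premises} $\bar v_1,\dots,\bar v_k$, which are
    tuples of variables, all distinct, and atom variables
    $x_1,\dots,x_l$;
  \item a Boolean expression, the \emph{guard};
  \item a set of \emph{apartness conditions}
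    $S\cap S'\subseteq\{x_1,\dots,x_l\}$, where $S$ and $S'$ are
    variables of sort $\Fset$ from \emph{different} premises;
  \item a tuple of expressions, the \emph{conclusion}.
  \end{itemize}
  The conclusion is \emph{derivable} under any values of the variables
  for which the premises are derivable and the guard and the apartness
  conditions hold.
\end{definition}

The set of derivable tuples is closed under permutations of $\Atom$.

\begin{theorem}
  \label{thm:rules}
  Given a rule system and two of its components of sort $\Trm$, whether
  these are equal in every derivable tuple is decidable, and belongs to
  \Ack.
\end{theorem}

This is proved in sections~\ref{sec:fing} and~\ref{sec:dec}.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:rules}]
  Call $(\bar r,N)$ an \emph{outcome} of $D$ on $t$ if some run from
  $F(t)$ has result $\bar r$, and $N$ is the set of all atoms chosen
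  for starred variables anywhere in that run. Then
  $N\cap F(t)=\emptyset$. For $\Gamma\supseteq F(t)$, the runs from
  $\Gamma$ are exactly the runs from $F(t)$ with
  $N\cap\Gamma=\emptyset$.

  Given $D$ and $D'$, we construct a rule system that derives exactly
  the tuples
  \begin{equation}
    \label{eq:pair}
    \bigl(\bar r,\;N,\;\bar r',\;N',\;F(t),\;\{p_1\},\dots,\{p_n\}\bigr)
  \end{equation}
  such that $(\bar r,N)$ and $(\bar r',N')$ are outcomes of $D$ and
  $D'$ on the same term $t$ with parameters $\bar p$. It then suffices
  to apply Theorem~\ref{thm:rules} to the first components of $\bar r$
  and $\bar r'$.

  The rule for an operator has premises
  $(\bar r_i,N_i,\bar r'_i,N'_i,F_i,Q_{i1},\dots,Q_{in})$ for
  $i=1,\dots,k$. Its atom variables are $\bar p$, one list
  $\bar x=\bar x_1,\dots,\bar x_k$ shared by the two clauses, and their
  separate lists $\bar y$ and $\bar y'$. Let $F$ be the expression
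  $\bar p\cup\bigcup_i(F_i\setminus\bar x_i)$. The rule requires that
  \begin{enumerate}
  \item $p_j\in Q_{ij}$ for all $i$ and $j$;
  \item the atoms $\bar x$ are distinct and lie outside $F$;
  \item $y_j\notin S_j$, and also $y_j\notin F$ if $y_j$ is starred;
  \item $N_i\cap(F\cup\bar x_i\cup T_i)=\emptyset$ for all $i$;
  \end{enumerate}
  and the versions of (3) and (4) for $D'$. Conditions (1)--(3) are
  guards, and so is the restriction of (4) to the values of the atom
  variables. At all other atoms, (4) says that $N_i$ is disjoint from
  every $F_j$ and from every variable in $T_i$. These are apartness
  conditions, except for $N_i\cap F_i=\emptyset$. We omit that one,
  since it holds in all tuples \eqref{eq:pair}. The conclusion is
  $(\bar E,N,\bar E',N',F,\{p_1\},\dots,\{p_n\})$, where $N$ consists
  of $\bigcup_iN_i$ and the atoms starred in the clause of $D$, and
  $N'$ is defined likewise. The rule for atoms is the same with $k=0$,
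  one more atom variable $x$, and $F=\bar p\cup\{x\}$. There is one
  further rule, with a single premise. It applies a transposition
  $(a\,b)$ to $\bar r'$ and $N'$, under the guard $a,b\notin F$.

  Every derivable tuple has the form \eqref{eq:pair}. For suppose that
  the premises of the rule for $\op$ come from terms $u_1,\dots,u_k$.
  By (1) they have the same parameters. Put
  $t=\oprn\op\,[\bar x_1.u_1,\dots,\bar x_k.u_k]$. By
  \eqref{eq:openclose} we have $F=F(t)$, and opening the arguments of
  $t$ at $\bar x$ gives the $u_i$. By (4) the runs on $u_i$ are runs
  from the sets that the clauses pass to them. With (2) and (3) this
  gives runs of $D$ and $D'$ on $t$. The rule for atoms is similar. The
  last rule is sound because $(a\,b)$ fixes $t$ and $\bar p$, and so
  permutes the runs of $D'$ on $t$.

  For the converse we use induction on the size of $t$. Atoms are
  immediate. Suppose that $t$ is compound and that the two runs open
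  its arguments at $\bar x$ and $\bar x'$. Both are lists of distinct
  atoms outside $F(t)$. So $\bar x'=\pi\bar x$ for some product $\pi$
  of transpositions of atoms outside $F(t)$. Applying $\pi^{-1}$ to the
  second run gives a run of $D'$ on $t$ that opens at $\bar x$. The
  induction hypothesis for the terms $t_i[\bar x_i]$ and the rule for
  $\op$ derive the tuple for this pair of runs. The last rule then
  applies $\pi$, one transposition at a time.
\end{proof}

\begin{corollary}
  \label{cor:ren}
  Let $f$ be the function computed by an independent definition without
  parameters. Whether $f((x:=y)*t)=(x:=y)*f(t)$ for all $x$, $y$ and
  $t$ is decidable, and belongs to \Ack.
\end{corollary}
\begin{proof}
  Make two copies of the definition, with parameters $x$ and $y$. In
  the first, use conditionals so that the clause for atoms treats $x$
  as if it were $y$. Binders are now opened at atoms other than $x$ and
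  $y$, so each run of this copy on $t$ is a run of the original on
  $(x:=y)*t$. In the second copy, add a new first component that
  applies $(x:=y)$ to the old one. The copies compute the two sides of
  the equation, and Theorem~\ref{thm:main} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fingerprints}
\label{sec:fing}

Let $R=\mathbb{Z}[X,Y]$, and give the tokens distinct positive integer
codes. We describe a fragment by polynomials over $R$ in two further
variables $U$ and $V$. These stand for $X^n$ and $Y^n$, where $n$ is
the length of whatever will fill the hole.

\begin{definition}[\textbf{Fingerprints}]
  Let $e$ be a fragment with tokens at positions $1,\dots,n$, having
  codes $c_1,\dots,c_n$. Put $\xi_i=X^iU$ and $\eta_i=Y^iV$ if position
  $i$ comes after a hole, and $\xi_i=X^i$ and $\eta_i=Y^i$ otherwise.
  The \emph{fingerprint} of $e$ consists of the following polynomials.
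  \begin{itemize}
  \item If $e$ has a hole with $j$ tokens before it, then
    $\ell(e)=X^nU$, $\ell'(e)=Y^nV$, $g(e)=X^j$ and $g'(e)=Y^j$.
    Otherwise $\ell(e)=X^n$, $\ell'(e)=Y^n$ and $g(e)=g'(e)=0$.
  \item $h(e)=\sum_i c_i\,\xi_i\eta_i
    +\sum_{i\text{ linked to }j}\xi_i\eta_j$.
  \item For each atom $a$, $o_a(e)=\sum_{i\text{ labelled }a}\xi_i$.
  \item For each atom $a$, $b_a(e)=\eta_{\kappa_e(a)}$ if
    $a\in\capt e$, and $b_a(e)=0$ otherwise.
  \end{itemize}
\end{definition}

Each of these has degree at most one in $U$ and in $V$, so it is given
by four coefficients in $R$. For a polynomial $q$, write $q^e$ for the
result of substituting $\ell(e)$ for $U$ and $\ell'(e)$ for $V$. Write
$[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

\begin{lemma}
  \label{lem:fing}  Two terms $t$ and $t'$ are equal if and only if $h(t)=h(t')$ and
  $o_a(t)=o_a(t')$ for all $a$. Concatenation satisfies
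  \begin{align*}
    \ell(ee')&=\ell(e)\ell(e'), &
    g(ee')&=g(e)+\ell(e)g(e'),\\
    o_a(ee')&=o_a(e)+\ell(e)o_a(e'), &
    b_a(ee')&=b_a(e)+\ell'(e)b_a(e'),\\
    h(ee')&=h(e)+\ell(e)\ell'(e)h(e'),
  \end{align*}
  and plugging satisfies
  \begin{align}
    \ell(C[e])&=\ell(C)^e,\qquad g(C[e])=g(C)g(e),\notag\\
    o_a(C[e])&=o_a(C)^e+[a\notin\capt C]\,g(C)\,o_a(e),\notag\\
    b_a(C[e])&=g'(C)\,b_a(e)+[a\notin\capt e]\,b_a(C)
      \qquad\text{if $e$ has a hole},\notag\\
    h(C[e])&=h(C)^e+g(C)g'(C)\,h(e)+g(C)\sum_a b_a(C)\,o_a(e).
      \label{eq:plugh}
  \end{align}
  The equations for $\ell'$ and $g'$ are the primed versions of those
  for $\ell$ and $g$.
\end{lemma}
\begin{proof}
  For a term, the monomials $X^iY^i$ in $h$ give the word of tokens.
  The monomials $X^iY^j$ with $j<i$ give the links, and the $o_a$ give
  the labels.

  In $ee'$, the monomials $\xi_i$ and $\eta_i$ of the positions of $e$
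  are unchanged, and those of $e'$ are multiplied by $\ell(e)$ and
  $\ell'(e)$. In $C[e]$, those of $C$ become $\xi_i^e$ and $\eta_i^e$,
  and those of $e$ are multiplied by $g(C)$ and $g'(C)$. The only other
  changes are that the functions $\kappa$ are combined and that leaves
  of $e$ labelled $a\in\capt C$ lose their label and gain a link to
  $\kappa_C(a)$. The new links make up the last summand of
  \eqref{eq:plugh}.
\end{proof}

We now isolate the features of these equations that the decision
procedure uses.

\begin{definition}[\textbf{Configurations}]
  A \emph{format} is a finite list of coordinates. Each is either
  \emph{global} or \emph{local}, and is either a \emph{bit} or a
  \emph{number}, taking values in $R$. Local numbers have \emph{weight}
  $1$, and each global number has weight $0$ or $2$. A
  \emph{configuration} $c$ consists of a finite set $A$ of atoms,
  values for the global coordinates, and values for the local
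  coordinates at each $a\in A$. The \emph{type} of $a$ is its list of
  local bits. For a type $\tau$ and a monomial $\mu$ in the local
  numbers, put
  \[
    P_{\tau,\mu}(c)=\sum_{a\in A\text{ of type }\tau}\mu(a).
  \]
  For $\mu=1$ this is called a \emph{count}. Otherwise it is called a
  \emph{power sum}, and its weight is the degree of $\mu$. The weight
  of a product is the sum of the weights of its factors, elements of
  $R$ having weight $0$. The weight of a polynomial is the largest
  weight of its monomials.
\end{definition}

A list of sorts determines a format. A Boolean is a global bit and a
set is a local bit. A fragment $e$ has the local bits $[a\in\supp e]$
and $[a\in\capt e]$, and the coefficients of its fingerprint as
numbers. Those of $\ell,\ell',g,g'$ are global of weight $0$, those of
$o_a,b_a$ are local, and those of $h$ are global of weight $2$. A
configuration \emph{represents} a tuple of values if $A$ contains every
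atom involved in the tuple and the coordinates are as just described.
At any further atoms of $A$ the local coordinates are all zero.

\begin{definition}[\textbf{Steps}]
  \label{def:step}
  A \emph{step} with $l$ names takes a configuration of one format and
  distinct \emph{named} atoms $a_1,\dots,a_l\in A$. Its \emph{case}
  consists of the global bits and the types of the named atoms. In each
  case the step either is \emph{blocked}, or returns a configuration of
  a second format on the same set $A$ by formulas of the following
  kind, which depend only on the case.
  \begin{enumerate}
  \item The new global bits and the new types of the named atoms are
    constants.
  \item Each new global number, and each new local number of a named
    atom, is a polynomial over $R$ in the old global numbers, local
    numbers of named atoms and power sums. The weight of the polynomial
    is at most the weight of the new number.
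  \item For each type $\tau$, the unnamed atoms of type $\tau$ all
    receive the same new type. The new local numbers of such an atom
    are linear forms in its old ones. These forms depend only on $\tau$,
    and their coefficients are polynomials in the global numbers of
    weight $0$.
  \end{enumerate}
\end{definition}

\begin{lemma}
  \label{lem:sums}
  In each unblocked case of a step, every new count is an affine
  function of the old counts. Every new power sum $P_{\tau',\mu}$ is a
  polynomial as in Definition~\ref{def:step}(2), of weight at most
  $\deg\mu$. The composite of two steps with the same named atoms is a
  step.
\end{lemma}
\begin{proof}
  The claim about counts follows from (1) and (3). A named atom of new
  type $\tau'$ contributes to $P_{\tau',\mu}$ a polynomial of weight at
  most $\deg\mu$, by (2). By (3), the unnamed atoms of each old type
  $\tau$ contribute a linear combination of sums $\sum_a\nu(a)$ with
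  $\deg\nu=\deg\mu$, whose coefficients have weight $0$. Each such sum
  is $P_{\tau,\nu}$ minus the terms for the named atoms of type $\tau$.

  In a composite, the case of the first step determines that of the
  second. Substituting the formulas of the first into those of the
  second does not increase weights, by what was just shown. This gives
  (2). It also gives (3), since a polynomial of weight $0$ involves
  only global numbers of weight $0$.
\end{proof}

\begin{lemma}
  \label{lem:expr}
  Given a Boolean expression and a tuple of expressions, with atom
  variables among $x_1,\dots,x_l$, one can construct a step with $l$
  names that has the following property. If $c$ represents values for
  the other variables and $x_j$ is interpreted as $a_j$, then the step
  is blocked when the Boolean expression is false, and otherwise
  returns a configuration that represents the value of the tuple.
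\end{lemma}
\begin{proof}
  Treat fragments with and without a hole as two more sorts, and use
  \eqref{eq:op} to expand constructors into concatenation and plugging.
  By Lemma~\ref{lem:sums} it suffices to give, for each operation, a
  step that keeps the existing coordinates and adds those of the
  result. A last step then tests the Boolean and discards the unwanted
  coordinates.

  Boolean operations, membership tests and the branch taken by a
  conditional are determined by the case. Set operations act on the
  type of each atom separately. The fragments $\op$, $\hole$, $\atm x$
  and $\beta_x$ have constant coordinates, and the local ones vanish at
  unnamed atoms. A transposition exchanges the local coordinates of two
  named atoms. Renaming $x$ to $y\neq x$ replaces $(o_x,o_y)$ by
  $(0,o_x+o_y)$ and changes the two support bits accordingly.

  For concatenation, $\supp$ and $\capt$ are unions. For plugging,
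  \[
    \supp C[e]=\supp C\cup(\supp e\setminus\capt C),
  \]
  and $\capt C[e]=\capt C\cup\capt e$ if $e$ has a hole. For the
  numbers, take the coefficients of $1,U,V,UV$ in the equations of
  Lemma~\ref{lem:fing}. The equations for $o_a$ and $b_a$ are linear in
  the local numbers of $a$, with coefficients of weight $0$ determined
  by the type of $a$. The equations for $h$ have weight $2$, because
  the coefficients of $\sum_ab_a(C)o_a(e)$ are sums of power sums of
  degree $2$. The remaining equations have weight $0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decidability}
\label{sec:dec}

\begin{quote}
  \textbf{Throughout this section we fix a rule system and two of its
    components of sort $\Trm$.}
\end{quote}

We may assume that the atom variables of a rule range over
\emph{distinct} atoms: replace the rule by one copy for each way of
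identifying its atom variables. Let $\mathfrak F$ be the format for one
tuple. For a rule $\rho$ with $k$ premises and $l$ atom variables, let
$\mathfrak F_\rho$ be the format for $k$ tuples followed by $l$ sets,
called \emph{markers}. We regard all these formats as different. By the
\emph{$i$th data} of an atom we mean its local coordinates for the $i$th
tuple.

The premises of a rule can share any number of atoms, whereas a step
names only a fixed number. So we split the use of a rule into three
operations, the second of which may be repeated.
\begin{description}
\item[Join.] Take $k$ configurations of format $\mathfrak F$ and rename
  their sets of atoms apart. Form the configuration of format
  $\mathfrak F_\rho$ on the union of these sets and $l$ further atoms,
  the $j$th of which is the only member of the $j$th marker. Global
  coordinates are juxtaposed, and missing local coordinates are zero.
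\item[Move.] For each $i\leq k$ there is a step with two names that
  exchanges their $i$th data. It is blocked if, after the exchange, one
  of the two atoms would be in no marker but in both sets of an
  apartness condition of $\rho$.
\item[Apply.] This step has $l$ names and goes from $\mathfrak F_\rho$
  to $\mathfrak F$. It is given by Lemma~\ref{lem:expr} for the
  conclusion of $\rho$. It is blocked unless the guard holds and each
  $a_j$ is in the $j$th marker.
\end{description}

\begin{definition}[\textbf{Plans and ensembles}]
  A \emph{plan} is a finite tree, with matching formats, whose nodes
  are labelled by joins or by unblocked cases of the Move and Apply
  steps. Its \emph{ensemble} is a finite multiset of configurations. At
  a join, it consists of the results for all choices of one member from
  the ensemble of each child. At a case of a step, it consists of the
  results for all members of the child's ensemble and all lists of
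  distinct atoms of that member that fall under the case.
\end{definition}

A plan says which types of atom to name, but not which atoms. Its
labels come from a finite set. Its ensemble may be empty.

\begin{lemma}
  \label{lem:plans}
  Every configuration in the ensemble of a plan of format $\mathfrak F$
  represents a derivable tuple. Conversely, every derivable tuple is,
  up to a permutation of atoms, represented in some such ensemble.
\end{lemma}
\begin{proof}
  The first claim follows by induction on plans, together with this
  one: a configuration in an ensemble of format $\mathfrak F_\rho$
  represents $k$ derivable tuples and $l$ distinct singletons, which
  satisfy the apartness conditions. After a join these conditions hold
  because different tuples share no atoms. A move applies a
  transposition to one tuple, which remains derivable. It changes only
  two atoms, and checks the conditions at both.

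  For the converse we use induction on derivations. Suppose that $\rho$
  is applied to tuples $\bar v_1,\dots,\bar v_k$ and atoms $\bar x$.
  Join configurations given by the induction hypothesis. Let $A_0$ be
  the set of marked atoms and $A_i$ the set that comes from the $i$th
  configuration. There is a map $\theta:\bigcup_iA_i\to\Atom$,
  injective on each $A_i$, which takes the marked atoms to $\bar x$ and
  takes the $i$th data on $A_i$ to the data of $\bar v_i$. In each
  fibre of $\theta$, call the atom that lies in the $A_i$ with least
  $i$ the \emph{leader}.

  For each $i\geq1$ and each $a\in A_i$ that is not a leader, exchange
  the $i$th data of $a$ and of its leader. Before the exchange the
  leader's $i$th data are zero, since it is not in $A_i$ and $a$ is the
  only atom of $A_i$ in its fibre. After it, all the data of $a$ are
  zero. No move is blocked: an unmarked leader $a'$ has
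  $\theta(a')\notin\bar x$, and it belongs only to sets whose
  counterparts in $\bar v_1,\dots,\bar v_k$ contain $\theta(a')$. In the
  end all the data are carried by leaders, on which $\theta$ is
  injective. So the configuration represents the premises and $\bar x$
  up to a single permutation, and Apply gives the conclusion. Recording
  the case of each step used gives the required plan.
\end{proof}

We come to the averaging argument. The \emph{profile} of a
configuration consists of its global bits, its global numbers of weight
$0$ and its counts. For a given format, let $\mathcal B$ be the set of
formal products of power sums and global numbers of weight $2$ that
have total weight at most $4$, including the empty product. This set is
finite. The \emph{moments} of an ensemble $\mathcal E$ are the elements
\[
  M_B=\sum_{c\in\mathcal E}B(c)\;\in R\qquad(B\in\mathcal B).
\]

\begin{lemma}
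  \label{lem:moments}
  All members of the ensemble of a plan have the same profile. One can
  assign to each label a polynomial map over $R$ so that evaluating a
  plan from the leaves upwards yields a vector, its \emph{summary}, in
  two parts. The first part is the common profile whenever the ensemble
  is nonempty. The second part is always the list of moments.
\end{lemma}
\begin{proof}
  The profile after a join is an affine function of the profiles of its
  arguments. The profile after a given case of a step is a polynomial
  function of the old profile, by Definition~\ref{def:step} and
  Lemma~\ref{lem:sums}. This proves the first assertion by induction,
  and defines the first part of each map.

  For the moments, consider first a join of $c_1,\dots,c_k$. Each atom
  of the result has nonzero numbers for at most one tuple. So each
  power sum of the result is identically zero or is a power sum of one
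  $c_i$. Hence each $B\in\mathcal B$ evaluates to zero or to a product
  $B_1(c_1)\cdots B_k(c_k)$, with every $B_i$ of weight at most $4$.
  Its moment is zero or the product of the moments of the $B_i$.

  Now consider a case of a step, in which the named atoms have types
  $\tau_1,\dots,\tau_l$. By Lemma~\ref{lem:sums}, the value of $B$ on
  the result is a linear combination of products
  \[
    B_0(c)\,\mu_1(a_1)\cdots\mu_l(a_l)
  \]
  of total weight at most $4$, whose coefficients are polynomials in
  the profile of $c$. Let $Z(\mu_1,\dots,\mu_l)$ be the sum of
  $\mu_1(a_1)\cdots\mu_l(a_l)$ over all lists of distinct atoms of the
  given types. Then $Z()=1$ and
  \[
    Z(\mu_1,\dots,\mu_l)
    =Z(\mu_1,\dots,\mu_{l-1})\,P_{\tau_l,\mu_l}
    -\sum_{j<l,\ \tau_j=\tau_l}
      Z(\mu_1,\dots,\mu_j\mu_l,\dots,\mu_{l-1}).
  \]
  So $Z(\mu_1,\dots,\mu_l)$ is a polynomial in counts and power sums,
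  of weight at most $\sum_j\deg\mu_j$ when counts are given weight $0$.
  This also holds when there are too few atoms, in which event the
  polynomial evaluates to zero. It follows that the sum of $B$ over all
  results obtained from $c$ has the form
  \[
    \sum_{B'\in\mathcal B}\gamma_{B,B'}(\text{profile of }c)\;B'(c).
  \]
  Here the polynomials $\gamma_{B,B'}$ depend only on the step and the
  case. We include in them the polynomial indicator that the global
  bits are those of the case. Since the profile is constant on the
  child's ensemble, the new moment $M_B$ is
  $\sum_{B'}\gamma_{B,B'}M_{B'}$. If that ensemble is empty then all
  its moments are zero, and the formula is still correct.
\end{proof}

Let $t_c$ and $t'_c$ be the two chosen components of the tuple
represented by $c$. The \emph{discrepancy} of a plan of format
$\mathfrak F$ with ensemble $\mathcal E$ is
\begin{equation}
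  \label{eq:disc}
  \sum_{c\in\mathcal E}\Bigl(\bigl(h(t_c)-h(t'_c)\bigr)^2
  +\sum_a\bigl(o_a(t_c)-o_a(t'_c)\bigr)^2\Bigr).
\end{equation}
This is a fixed linear combination of moments, so it is a linear
function of the summary. No atoms remain in its computation, and we can
bound the size of a smallest plan on which it is nonzero.

We use the following form of Dickson's lemma. Call a sequence
$\alpha_0,\dots,\alpha_L$ in $\mathbb N^n$ \emph{bad} if there are no
$i<j$ with $\alpha_i\leq\alpha_j$ componentwise. If the entries of each
$\alpha_j$ in a bad sequence are at most $d^j+1$, then $L\leq H(n,d)$,
where $H(n,d)$ is Ackermann's function applied to a fixed primitive
recursive function of $n+d$ \citep{Figueira11,Schmitz16}.

Pad all summaries with zeros to the same length. Add a coordinate for
each format, equal to $1$ on plans of that format and $0$ on the
others. Let $n$ be the resulting length, and let $d\geq1$ bound the
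degrees of the maps in Lemma~\ref{lem:moments}.

\begin{lemma}
  \label{lem:height}
  If some plan has nonzero discrepancy, then so does one of height at
  most $H(n,d)$.
\end{lemma}
\begin{proof}
  Take such a plan with the fewest nodes, and a path
  $\nu_0,\dots,\nu_L$ down from its root. Let $s_j\in R^n$ be the
  summary of the subplan at $\nu_j$. Keep the subplans that branch off
  above $\nu_j$ fixed, and regard the discrepancy as a polynomial in
  the summary at $\nu_j$. Let $q_j$ be this polynomial multiplied by
  the coordinate for the format of $\nu_j$. Its degree is at most
  $d^j+1$, however large the fixed subplans are.

  We have $q_j(s_j)\neq0$, and we claim that $q_i(s_j)=0$ for $i<j$.
  This is clear if $\nu_i$ and $\nu_j$ have different formats.
  Otherwise $q_i(s_j)$ is the discrepancy of the smaller plan obtained
  by putting the subplan at $\nu_j$ in place of the one at $\nu_i$.
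  Therefore $q_j$ is not in the ideal generated by $q_0,\dots,q_{j-1}$
  in the polynomial ring in $n$ variables over the field
  $\mathbb Q(X,Y)$.

  Fix a monomial order that refines total degree. Define $w_j$
  recursively as a remainder of $q_j$ on division by
  $w_0,\dots,w_{j-1}$. These generate the same ideal as
  $q_0,\dots,q_{j-1}$, so $w_j\neq0$. The degree of $w_j$ is at most
  that of $q_j$, and its leading monomial is divisible by none of the
  earlier leading monomials. The exponents of the leading monomials
  thus form a bad sequence with the required bounds, and
  $L\leq H(n,d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
  A sum of squares in $\mathbb Z[X,Y]$ is zero only if each summand is
  zero, as one sees by evaluating at real points. So by
  Lemma~\ref{lem:fing}, the discrepancy \eqref{eq:disc} vanishes
  exactly when $t_c=t'_c$ for every $c$ in the ensemble. By
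  Lemma~\ref{lem:plans}, the two components are equal in every
  derivable tuple exactly when every plan of format $\mathfrak F$ has
  discrepancy zero. By Lemma~\ref{lem:height} it is enough to compute
  the summaries of the finitely many plans of height at most $H(n,d)$.

  The labels and their polynomial maps are obtained by enumerating
  types and cases and composing explicit polynomials. This takes time
  primitive recursive in the size of the rule system. Enumerating and
  evaluating the plans takes time primitive recursive in that size and
  in $H(n,d)$. Hence the problem is in \Ack, a class which is
  insensitive to such overheads \citep{Schmitz16}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}
\label{sec:lower}

A \emph{counter machine} has finitely many states, among them an initial
and a final one, and $n$ counters that start at zero. Each instruction
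goes from a state $s$ to a state $s'$ and performs one of the actions
$\mathsf{inc}_i$, $\mathsf{dec}_i$ and $\mathsf{zero}_i$. A decrement is
possible only if the counter is positive. In the \emph{exact} semantics,
$\mathsf{zero}_i$ is possible only if counter $i$ is zero. In the
\emph{reset} semantics it is always possible and sets the counter to
zero. Reachability of the final state is undecidable in the exact
semantics \citep{Minsky67} and \Ack-hard in the reset semantics
\citep{Schnoebelen10,Schmitz16}. One construction turns these two facts
into the two parts of the next theorem.

\begin{theorem}
  \label{thm:lower}
  Independence of a definition, and agreement of two independent
  definitions, are \Ack-complete. Both problems are undecidable if the
  input terms are required to be closed.
\end{theorem}
\begin{proof}
  The upper bound is Theorem~\ref{thm:main}. Given a machine, add a
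  loop $\mathsf{dec}_i$ at the final state for each $i$. Take an input
  signature with a constant $\mathsf{start}$ and an operator for each
  instruction. Its list of binding numbers is $[0,0]$ for
  $\mathsf{inc}_i$, $[1]$ for $\mathsf{dec}_i$ and $[0]$ for
  $\mathsf{zero}_i$.

  We give a definition $D$ that has no parameters and generates no
  atoms $y_j$. Besides its value it returns Booleans $\mathit{at}_s$,
  one for each state $s$, a Boolean $\mathit{leaf}$, and sets
  $L,K_1,\dots,K_n,W$. The set $K_i$ stands for counter $i$, and $W$
  collects atoms that may no longer be bound. On $\atm x$ we make
  $\mathit{leaf}$ true and $L=\{x\}$. On $\mathsf{start}$ we make
  $\mathit{at}_s$ true for the initial state. Everything else is false
  or empty in these two clauses.

  For an instruction from $s$ to $s'$, we make $\mathit{leaf}$ false and
  $L$ empty, and take $K_1,\dots,K_n,W$ from the first argument, changed
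  as in the table. The only Boolean that can be true is
  $\mathit{at}_{s'}$. It is true if $\mathit{at}_s$ is true for the
  first argument and the condition in the table holds. Subscript $2$ on
  $\mathit{leaf}$ and $L$ refers to the second argument, and $x$ is the
  atom at which the argument of $\mathsf{dec}_i$ is opened.
  \[
    \begin{array}{lll}
      \text{action}&\text{condition}&\text{changes, in order}\\\hline
      \mathsf{inc}_i&\mathit{leaf}_2&
        W:=W\cup(L_2\cap\bigcup_jK_j);\quad K_i:=K_i\cup L_2\\
      \mathsf{dec}_i&x\in K_i\text{ and }x\notin W&
        \text{remove $x$ from every set}\\
      \mathsf{zero}_i&\text{true}&W:=W\cup K_i;\quad K_i:=\emptyset
    \end{array}
  \]
  The value is a constant $\mathsf{yes}$ if $\mathit{at}_s$ is true for
  the final state, and a constant $\mathsf{no}$ otherwise.

  By induction on size, the result on $t$ is unique and its sets are
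  contained in $\supp t$. Indeed, opening at $x'$ instead of $x$
  changes the recursive result by the transposition $(x\,x')$, and this
  makes no difference once the opening atom has been removed. So $D$ is
  independent.

  Say that $t$ is \emph{at} $s$ if $\mathit{at}_s$ is true for it.
  Induction on size shows that in this case:
  \begin{enumerate}
  \item $\supp t=W\cup K_1\cup\dots\cup K_n$;
  \item in the reset semantics the machine can reach $s$ with each
    counter $i$ at least $|K_i|$;
  \item if $W$ is empty, then the $K_i$ are disjoint, and in the exact
    semantics the machine can reach $s$ with each counter $i$ equal to
    $|K_i|$.
  \end{enumerate}
  For (3), note that $W$ never shrinks when the condition in the table
  holds. So if it is empty at the end, then each increment added an
  atom that was in no $K_j$, and each $\mathsf{zero}_i$ found $K_i$
  empty.

  Conversely, any computation in the reset semantics yields a term at
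  its last state. Use a new atom for each increment, and abstract a
  member of $K_i$ for each $\mathsf{dec}_i$. Then the sets
  $K_1,\dots,K_n,W$ are disjoint and $|K_i|$ is the value of counter
  $i$. If the computation is exact, $W$ is empty.

  Hence $D$ has value $\mathsf{yes}$ on some term if and only if the
  final state is reachable in the reset semantics. By (1), (3) and the
  added loops, it has value $\mathsf{yes}$ on some closed term if and
  only if the final state is reachable in the exact semantics.
  Comparing $D$ with the definition whose value is always $\mathsf{no}$
  proves both claims about agreement. For independence, let each clause
  choose $y\notin\emptyset$ and return $\atm y$ in place of
  $\mathsf{yes}$. The new definition has a unique value on $t$ exactly
  when $D$ has value $\mathsf{no}$.
\end{proof}

A definition can compute $\supp t$ as one of its results. So the second
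part of the theorem also shows that Theorem~\ref{thm:main} fails if a
test $S=\emptyset$ is added to Definition~\ref{def:expr}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:exa}

The examples show how the features of Definition~\ref{def:rec} are used.
We write $\lambda x.e$, $e\cdot e'$ and $\mathsf{let}(e,x.e')$ for
instances of \eqref{eq:op}, and $x$ for $\atm x$.

\begin{example}[\textbf{Continuation passing}]
  The call-by-value translation of \citet{Plotkin75} has a single
  result. Its clauses for an atom $x$, for an abstraction opened at $x$
  and for an application return
  \[
    \begin{array}{ll}
      \lambda k.\,k\cdot x & k\notin\{x\}\\
      \lambda k.\,k\cdot(\lambda x.r_1) & k\notin\supp r_1\setminus\{x\}\\
      \lambda k.\,r_1\cdot(\lambda m.\,r_2\cdot(\lambda n.\,m\cdot n\cdot k))
        & k\notin\supp r_1\cup\supp r_2,\\
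        & m\notin\supp r_2\cup\{k\},\quad n\notin\{m,k\}.
    \end{array}
  \]
  This is independent, although it allows some coincidences, such as
  $k=x$ in the second clause and $m\in\supp r_1$ in the third. If $k$ is
  dropped from the set that $m$ avoids, it is no longer independent.
  Theorem~\ref{thm:main} settles every such variation.
\end{example}

\begin{example}[\textbf{Naming intermediate results}]
  To give a name to every application in a $\lambda$-term, return a
  triple $(C,v,G)$ consisting of a context of $\mathsf{let}$-bindings, a
  term and a set of generated atoms, preceded by the value $C[v]$. The
  three clauses return
  \[
    (\hole,\;x,\;\emptyset),\qquad
    (\hole,\;\lambda x.C_1[v_1],\;\emptyset),\qquad
    \bigl(C_1[C_2[\mathsf{let}(v_1\cdot v_2,\;y.\hole)]],\;y,\;
      G_1\cup G_2\cup\{y\}\bigr),
  \]
  where $y$ is starred and $y\notin G_1\cup G_2$. These contexts capture
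  unboundedly many atoms. If the second recursive call has $T_2=G_1$,
  the definition is independent. If $T_2$ is empty it is not: on
  $(a\cdot b)\cdot(c\cdot d)$ the two calls may pick the same atom, and
  then $C_2$ captures $v_1$. One can also add a clause for
  $\mathsf{let}$ in the input that discards the binding when its atom is
  not in the support of the translated body. That is a use of branching
  on freshness.
\end{example}

\begin{example}[\textbf{$\eta$-expansion}]
  The instance of the fresh name problem given by \citet{Pitts26} is the
  pair of reification and reflection functions in normalization by
  evaluation. These are of higher order and lie outside our class. Their
  composite on a variable, which is $\eta$-expansion, lies inside it.
  Recurse over simple types, returning a context $E$, which is $\hole$
  at a base type and
  \[
    \lambda y.\,E_2[\hole\cdot E_1[y]]
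    \qquad(y\text{ starred},\ y\notin\capt E_1\cup\capt E_2)
  \]
  at a function type. The value is $E[p]$ for a parameter $p$.
\end{example}

\begin{remark}[\textbf{Substitution}]
  The main operation of the well-scoped locally nameless library that
  is missing from Definition~\ref{def:expr} is substitution of a term
  for an atom, and with it concretion at a term. We do not know whether
  Theorem~\ref{thm:main} survives its addition. Our proof does not,
  because a context with many holes has a fingerprint of unbounded
  degree in $U$ and $V$. With substitution, terms containing parameter
  atoms can serve as contexts with many holes, so agreement would
  include equivalence of total deterministic macro tree transducers. To
  our knowledge that problem, raised by \citet{Engelfriet80}, remains
  open; \citet{Boiret18} describe an obstacle to solving it by
  polynomial methods.
\end{remark}

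%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small

\bibitem[Aydemir et~al.(2008)]{Aydemir08}
B.~Aydemir, A.~Chargu\'eraud, B.~C. Pierce, R.~Pollack and S.~Weirich.
Engineering formal metatheory. In \emph{POPL}, 2008.

\bibitem[Barloy and Clemente(2021)]{Barloy21}
C.~Barloy and L.~Clemente. Bidimensional linear recursive sequences and
universality of unambiguous register automata. In \emph{STACS}, 2021.

\bibitem[Benedikt et~al.(2017)]{Benedikt17}
M.~Benedikt, T.~Duff, A.~Sharad and J.~Worrell. Polynomial automata:
zeroness and applications. In \emph{LICS}, 2017.

\bibitem[Boiret et~al.(2018)]{Boiret18}
A.~Boiret, R.~Pi\'orkowski and J.~Schmude. Reducing transducer
equivalence to register automata problems solved by ``Hilbert method''.
In \emph{FSTTCS}, 2018. arXiv:1806.04361.

\bibitem[Boja\'nczyk et~al.(2021)]{Bojanczyk21}
M.~Boja\'nczyk, B.~Klin and J.~Moerman. Orbit-finite-dimensional vector
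spaces and weighted register automata. In \emph{LICS}, 2021.

\bibitem[Engelfriet(1980)]{Engelfriet80}
J.~Engelfriet. Some open questions and recent results on tree
transducers and tree languages. In \emph{Formal Language Theory:
Perspectives and Open Problems}. Academic Press, 1980.

\bibitem[Figueira et~al.(2011)]{Figueira11}
D.~Figueira, S.~Figueira, S.~Schmitz and Ph.~Schnoebelen. Ackermannian
and primitive-recursive bounds with Dickson's lemma. In \emph{LICS},
2011.

\bibitem[Ghosh and Lopez(2025)]{Ghosh25}
A.~Ghosh and A.~Lopez. Computability of equivariant Gr\"obner bases.
arXiv:2507.08990, 2025.

\bibitem[Maziarz et~al.(2021)]{Maziarz21}
K.~Maziarz, T.~Ellis, A.~Lawrence, A.~Fitzgibbon and S.~Peyton Jones.
Hashing modulo alpha-equivalence. In \emph{PLDI}, 2021.

\bibitem[Minsky(1967)]{Minsky67}
M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

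\bibitem[Pitts(2006)]{Pitts06}
A.~M. Pitts. Alpha-structural recursion and induction. \emph{Journal of
the ACM} 53(3), 2006.

\bibitem[Pitts(2026)]{Pitts26}
A.~M. Pitts. Well-scoped locally nameless representation of syntax.
arXiv:2605.08990, 2026.

\bibitem[Plotkin(1975)]{Plotkin75}
G.~D. Plotkin. Call-by-name, call-by-value and the $\lambda$-calculus.
\emph{Theoretical Computer Science} 1(2), 1975.

\bibitem[Popescu(2023)]{Popescu23}
A.~Popescu. Rensets and renaming-based recursion for syntax with
bindings, extended version. \emph{Journal of Automated Reasoning} 67,
2023.

\bibitem[Pottier(2007)]{Pottier07}
F.~Pottier. Static name control for FreshML. In \emph{LICS}, 2007.

\bibitem[Sch\"afer et~al.(2015)]{Schafer15}
S.~Sch\"afer, G.~Smolka and T.~Tebbi. Completeness and decidability of
de~Bruijn substitution algebra in Coq. In \emph{CPP}, 2015.

\bibitem[Schmitz(2016)]{Schmitz16}
S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM
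Transactions on Computation Theory} 8(1), 2016.

\bibitem[Schnoebelen(2010)]{Schnoebelen10}
Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy counter
machines and reset Petri nets. In \emph{MFCS}, 2010.

\bibitem[Seidl et~al.(2018)]{Seidl18}
H.~Seidl, S.~Maneth and G.~Kemper. Equivalence of deterministic top-down
tree-to-string transducers is decidable. \emph{Journal of the ACM}
65(4), 2018. arXiv:1503.09163.

\end{thebibliography}

\end{document}
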